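\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{\bf On the Consistency of the Box-Cox Weight in Generalized Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kume and Walker obtain a weight function for generalized score matching from the Box-Cox transform which minimizes the Anderson-Darling distance to the normal. Their main limit theorem states that the transformed empirical distributions and their distances converge uniformly, and that the selected power is strongly consistent. We give a short and complete proof. Once the sample is represented by its quantile function, the theorem reduces to two applications of dominated convergence. No uniform law of large numbers, rate of convergence or bound on the sample maximum is needed, and the only moments assumed are those required to define the limit.
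\end{abstract}

\section{Introduction}

Generalized score matching, see \cite{Hyv} and \cite{Yu}, estimates the parameter of a density $f(x\mid\theta)$ by minimizing
$$n^{-1}\sum_{i=1}^n\left\{w(X_i)\,s_\theta^2(X_i)+2(w\,s_\theta)'(X_i)\right\},$$
where $s_\theta(x)=(\partial/\partial x)\log f(x\mid\theta)$ and $w$ is a weight function. \cite{KW} identify this with a Stein method of moments estimator and interpret $w$ as a transform of the data. For the transform of \cite{BC} with power $\lambda$ the weight is $x^{2(1-\lambda)}$. They use the power $\lambda_n$ which minimizes the statistic of \cite{AD} for the transformed and standardized sample.

The theory for this procedure rests on their Theorem 7.1, which gives the almost sure convergence of $\lambda_n$. Their proof, the only one we know of, applies the uniform law of large numbers of \cite{Andrews} to the means and variances. It then introduces a second empirical distribution function, compares it with the first through a lemma involving rates of convergence and the sample maximum, and ends with an appeal to continuity of the Anderson-Darling distance. The last two steps need further argument, as we show in Section 3.

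The proof given here runs as follows:

\begin{description}
\item 1. Quantile functions place all the samples and the population on one probability space. There, by dominated convergence, the standardized variables converge pointwise along any convergent sequence of powers.

\item 2. These variables have second moment one. Chebyshev's inequality therefore gives a fixed integrable bound on the Anderson-Darling integrand, and the distances converge as well.

\item 3. The set of powers is compact, so convergence along all such sequences is uniform convergence.
\end{description}

\noindent
The tools are classical. Deducing uniform laws from weak convergence of the empirical measure goes back to \cite{Rao}, see also \cite{BM}, and for quantile coupling with convergence of moments see \cite{BF}. Consistency of minimum distance estimators originates with \cite{Wolf}; for the Anderson-Darling case see, for example, \cite{Boos}. The Anderson-Darling statistic has been used to select a transform by \cite{Feng} and \cite{Asar}, and the limit of the likelihood based Box-Cox power was studied by \cite{HJ}.

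Section 2 sets out the notation and assumptions. Section 3 has examples which explain the assumptions and are not used in the proofs. Section 4 proves the theorem and then draws the consequences for the score matching estimator. Section 5 contains a brief discussion.

\section{Box-Cox transforms and the Anderson-Darling distance}

Let $X,X_1,X_2,\ldots$ be independent positive random variables with a common nondegenerate distribution function $F$. In \cite{KW}, $F$ has a density. Let $U$ be a compact set of powers, with smallest element $a$ and largest element $b$. The Box-Cox transform is
$$g_\lambda(x)=\int_0^{\log x}e^{\lambda s}\,ds,$$
which is $(x^\lambda-1)/\lambda$ for $\lambda\ne0$ and $\log x$ for $\lambda=0$. It is jointly continuous, strictly increasing in $x$, and nondecreasing in $\lambda$, since $\int_0^{\log x}se^{\lambda s}\,ds\geq0$. Hence $g_a\leq g_\lambda\leq g_b$, and
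\begin{equation}\label{env}
\max\{|g_\lambda|,\,g_\lambda^2\}\leq H:=1+g_a^2+g_b^2\qquad\mbox{for all }\lambda\in U.
\end{equation}
Our one moment condition is
\begin{equation}\label{mom}
E\,H(X)<\infty.
\end{equation}

Write $F_\lambda$ for the distribution function of $g_\lambda(X)$ standardized to mean 0 and variance 1. Write $F_{n,\lambda}$ for the empirical distribution function of $g_\lambda(X_1),\ldots,g_\lambda(X_n)$ standardized by their own mean and standard deviation. This is defined for all $\lambda$ once two observations differ, and so almost surely for all large $n$. We use the divisor $n$ in the variance; the divisor $n-1$ is dealt with after the proof.

With $\phi$ and $\Phi$ the standard normal density and distribution function, the Anderson-Darling distance is
$$d(G,\Phi)=\int\{G(y)-\Phi(y)\}^2\,\omega(y)\,dy,\qquad \omega=\frac{\phi}{\Phi(1-\Phi)}.$$
The function $\omega$ is continuous and even, and $\omega(y)/|y|\to1$ as $|y|\to\infty$ by l'H\^opital's rule. It is convenient to treat the population as the case $n=\infty$, so we put
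$$F_{\infty,\lambda}=F_\lambda\quad\mbox{and}\quad D_n(\lambda)=d(F_{n,\lambda},\Phi),\quad n\leq\infty.$$
For finite $n$, let $\lambda_n$ be any minimizer of $D_n$ over $U$.

Kume and Walker assume that $U$ is compact and that, for $\tau=1,2$ and $\lambda\in U$, the moments $E X^{\tau\lambda}$ are the limits of their sample versions and are continuous in $\lambda$. Condition (\ref{mom}) asks for nothing more, since it says exactly that the variances defining $F_a$ and $F_b$ are finite. For nonzero endpoints it reads $EX^{2a}+EX^{2b}<\infty$. Note also that they standardize $X^\lambda$ rather than $g_\lambda(X)$. This gives the same variables for $\lambda>0$ and their negatives for $\lambda<0$. A common change of sign affects neither $d$ nor the supremum distance between two distribution functions.

\section{Illustration: The role of the assumptions}

For a gamma or Weibull distribution with shape parameter $\alpha$, condition (\ref{mom}) holds precisely when $a>-\alpha/2$. Heavy tails are also allowed. If $P(X>x)=x^{-3/2}$ for $x\geq1$ and $U=[1/4,1/2]$, then all the conditions of \cite{KW} hold. However, the sample maximum is of order $n^{2/3}$, whereas the proof of their Lemma 7.2 takes it to be of order $\log n$ and multiplies it by an error of order $n^{-1/2}$.

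Next, uniform convergence of distribution functions does not by itself give convergence of $d$. The function $G_k(y)=(1-1/k)\Phi(y)+k^{-1}1(y\geq k^2)$ is within $1/k$ of $\Phi$, and yet
$$d(G_k,\Phi)\geq\frac1{4k^2}\int_0^{k^2}\omega(y)\,dy\sim k^2/8.$$
It is the standardization which will exclude this behavior.

Two assumptions are implicit in the original theorem, and neither can be dropped. The first is continuity of $F$, which is needed for the uniform convergence of $F_{n,\lambda}$. If $X$ takes two values with equal probability, then $F_\lambda$ jumps by $1/2$ at $y=1$. For odd $n$ the function $F_{n,\lambda}$ has no jump there, so the supremum distance is at least $1/4$.

The second is uniqueness of the minimizer $\lambda_0$ of $D_\infty$, which is presupposed in writing $\lambda_n\to\lambda_0$. To see that it can fail, take $U=[-1,1]$ and $\log X=B+\varepsilon V$, where $B$ is uniform on $\{-1,1\}$ and $V$ is independent and uniform on $(-1,1)$. As $1/X$ has the same distribution as $X$, the function $D_\infty$ is even. Integration by parts gives
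$$D_\infty(\lambda)=-1-2\int_0^1\big[u\log\Phi(q(u))+(1-u)\log\{1-\Phi(q(u))\}\big]\,du,$$
where $q$ is the quantile function of $F_\lambda$. On the upper and lower halves of $(0,1)$ we have, respectively,
$$q(u)=\pm1+\varepsilon\,\frac{\lambda e^{\pm\lambda}}{\sinh\lambda}\,(4u-2\mp1)+O(\varepsilon^2),$$
with the fraction equal to 1 at $\lambda=0$. The derivative of the square bracket in $q$ is $\omega(q)\{u-\Phi(q)\}$, which yields
$$D_\infty(1)-D_\infty(0)=-\varepsilon\,\omega(1)(\coth 1-1)/6+O(\varepsilon^2).$$
So for small $\varepsilon>0$ zero is not a minimizer, and there are at least two minimizers.

\section{Theoretical results}

Besides the ordinary strong law of large numbers we use three textbook facts. Here $G_k$ and $G$ are distribution functions and $G^{-1}(u)=\inf\{x:G(x)\geq u\}$.

\begin{description}
\item 1. If $G_k\to G$ at every rational, then $G_k^{-1}\to G^{-1}$ almost everywhere on $(0,1)$. Indeed, rationals $r<G^{-1}(u)$ and $r'>G^{-1}(u+)$ eventually satisfy $G_k(r)<u<G_k(r')$, so there is convergence wherever $G^{-1}$ is continuous.

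\item 2. (Dominated convergence.) If $f_k\to f$ and $h_k\to h$ almost everywhere, $|f_k|\leq h_k$, and $\int h_k\to\int h<\infty$, then $\int f_k\to\int f$. This is Fatou's lemma applied to $h_k\pm f_k$; see \cite{Pratt}.

\item 3. (P\'olya.) If $G_k\to G$ weakly and $G$ is continuous, then the convergence is uniform. This follows by monotonicity from convergence at points where $G=1/m,\ldots,(m-1)/m$; see \citet[Lemma 2.11]{Vaart}.
\end{description}

\noindent
The following contains Theorem 7.1 of \cite{KW}.

\begin{theorem}\label{main}
Under (\ref{mom}), with probability one:
\begin{description}
\item (i) $\sup_{y\in\mathbb R,\,\lambda\in U}|F_{n,\lambda}(y)-F_\lambda(y)|\to0$, provided $F$ is continuous;
\item (ii) $\sup_{\lambda\in U}|d(F_{n,\lambda},\Phi)-d(F_\lambda,\Phi)|\to0$;
\item (iii) every limit point of $(\lambda_n)$ minimizes $d(F_\lambda,\Phi)$ over $U$. In particular, $\lambda_n\to\lambda_0$ when the minimizer $\lambda_0$ is unique.
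\end{description}
\end{theorem}

\noindent
{\sl Proof}.
Let $Q_n$ be the quantile function of the sample and $Q_\infty$ that of $F$, viewed as random variables on $(0,1)$ with Lebesgue measure. For $n\leq\infty$ and $t\in U$, let $Y_{n,t}$ be $g_t(Q_n)$ standardized to mean 0 and variance 1. Its distribution function is $F_{n,t}$. By the strong law and Fact 1, almost every sample sequence satisfies
$$Q_n\to Q_\infty\ \mbox{ a.e.}\quad\mbox{and}\quad \int_0^1H(Q_n)=n^{-1}\sum_{i=1}^nH(X_i)\to\int_0^1H(Q_\infty).$$
Fix such a sample sequence.

Let $(n,t)\to(\infty,\lambda)$ along any sequence, with $n=\infty$ allowed. Then $g_t(Q_n)\to g_\lambda(Q_\infty)$ a.e., and the first two moments converge by (\ref{env}) and Fact 2. The limiting variance is positive, so $Y_{n,t}\to Y_{\infty,\lambda}$ a.e. Hence
\begin{equation}\label{weak}
F_{n,t}\to F_\lambda\quad\mbox{weakly}.
\end{equation}
If $F$ is continuous then so is $F_\lambda$, and (\ref{weak}) is uniform in $y$ by Fact 3.

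By Chebyshev's inequality, $1-F_{n,t}(y)$ and $1-\Phi(y)$ both lie in $[0,y^{-2}]$ for $y>0$, as do $F_{n,t}(y)$ and $\Phi(y)$ for $y<0$. Thus
\begin{equation}\label{cheb}
\{F_{n,t}(y)-\Phi(y)\}^2\,\omega(y)\leq\min(1,y^{-4})\,\omega(y).
\end{equation}
The right side is bounded and $O(|y|^{-3})$, so it is integrable. Since (\ref{weak}) gives convergence at all but countably many $y$, dominated convergence yields
\begin{equation}\label{dist}
D_n(t)\to D_\infty(\lambda)<\infty.
\end{equation}

If (i) or (ii) failed, the corresponding difference would stay above some $\epsilon>0$ along a sequence $(n_k,t_k)$ with $n_k\to\infty$. By compactness we may assume $t_k\to\lambda$. But then $(n_k,t_k)$ and $(\infty,t_k)$ give the same limits in (\ref{weak}) and (\ref{dist}), a contradiction. Finally, if $\lambda_{n_k}\to\lambda$, then (\ref{dist}) gives, for every $t\in U$,
$$D_\infty(\lambda)=\lim_k D_{n_k}(\lambda_{n_k})\leq\lim_k D_{n_k}(t)=D_\infty(t),$$
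which is (iii).
\hfill$\Box$

\vspace{0.1in}
\noindent
The same argument with $n$ held fixed shows that each $D_n$ is continuous, so the minimizers exist. Using the divisor $n-1$ multiplies $Y_{n,t}$ by $\sqrt{1-1/n}$, which affects neither its limit nor (\ref{cheb}).

\vspace{0.1in}
We now turn to the estimator of $\theta$. What follows is an application of Theorem~\ref{main}, and gives versions of the remaining results in Section 7 of \cite{KW}. The hypotheses are ours: moment conditions take the place of their assumptions on empirical averages and on the rate of $\lambda_n$.

Suppose that (\ref{mom}) holds, $U$ is an interval and $\lambda_0$ is unique. Let $K=U\cap[\lambda_0-\delta,\lambda_0+\delta]$ for some $\delta>0$, and let $\Theta\subset\mathbb R^p$ be compact. With $w_\lambda(x)=x^{2(1-\lambda)}$, put
$$\ell(\lambda,\theta,x)=w_\lambda(x)\,s_\theta^2(x)+2(w_\lambda s_\theta)'(x),\qquad L_n(\lambda,\theta)=n^{-1}\sum_{i=1}^n\ell(\lambda,\theta,X_i).$$
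Let $\theta_n$ minimize $L_n(\lambda_n,\cdot)$ over $\Theta$, with $\lambda_n$ and $\theta_n$ chosen measurably. Call a function $h$ on $K\times\Theta\times(0,\infty)$ \emph{dominated} if it is continuous and $E\max_{K\times\Theta}|h(\cdot,\cdot,X)|<\infty$.

\begin{theorem}\label{cons}
If $\ell$ is dominated, then $\sup_{\theta\in\Theta}|L_n(\lambda_n,\theta)-L_n(\lambda_0,\theta)|\to0$ a.s. If also $E\ell(\lambda_0,\theta,X)$ has a unique minimizer $\theta_0$, then $\theta_n\to\theta_0$ a.s.
\end{theorem}

\noindent
{\sl Proof}.
For a dominated $h$, use the continuous function $\max_{K\times\Theta}|h|$ in place of $H$ above. Fact 2 then shows that, almost surely,
\begin{equation}\label{gen}
n^{-1}\sum_{i=1}^nh(t,\eta,X_i)=\int_0^1h(t,\eta,Q_n)\to E\,h(\lambda,\theta,X)
\end{equation}
whenever $n\to\infty$ and $(t,\eta)\to(\lambda,\theta)$ in $K\times\Theta$. Hence $L_n(\lambda_n,\eta)$ and $L_n(\lambda_0,\eta)$ both tend to $E\ell(\lambda_0,\theta,X)$ as $(n,\eta)\to(\infty,\theta)$. Both claims follow as in the last paragraph of the proof of Theorem~\ref{main}, with $\Theta$ in place of $U$.
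\hfill$\Box$

\vspace{0.1in}
\noindent
For asymptotic normality, write $\nabla$ for the derivative in $\theta$ and let $\psi_\lambda(x)=\nabla\ell(\lambda,\theta_0,x)$, which is a smooth function of $\lambda$. For a smooth model with true density $f=f(\cdot\mid\theta_0)$, the product rule gives $\psi_\lambda f=2(w_\lambda f\,\nabla s_{\theta_0})'$. This is the connection with Stein's method made by Kume and Walker. It gives $E\psi_\lambda(X)=0$ whenever $\psi_\lambda(X)$ is integrable and $w_\lambda f\,\nabla s_{\theta_0}$ vanishes at $0$ and $\infty$.

\begin{theorem}\label{norm}
In addition to the conditions of Theorem~\ref{cons}, suppose that $\theta_0$ is interior to $\Theta$, $\nabla^2\ell$ is dominated, and $J=E\nabla^2\ell(\lambda_0,\theta_0,X)$ is invertible. Suppose also that $E\psi_\lambda(X)=0$ for all $\lambda\in K$, that $\Sigma=\mathrm{Var}\,\psi_{\lambda_0}(X)$ is finite, and that
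$$C=\int_KE|\partial_\lambda\psi_\lambda(X)|^2\,d\lambda<\infty.$$
Then $\sqrt n(\theta_n-\theta_0)\to N(0,J^{-1}\Sigma J^{-1})$ in distribution.
\end{theorem}

\noindent
{\sl Proof}.
Let $Z_n(\lambda)=n^{-1/2}\sum_{i=1}^n\psi_\lambda(X_i)$. By Fubini's theorem $E\,\partial_\lambda\psi_\lambda(X)$ integrates to zero over every subinterval of $K$, so it vanishes for almost every $\lambda$. Therefore $E\int_K|\partial_\lambda Z_n|^2\,d\lambda=C$ for all $n$. Once $\lambda_n\in K$, the Cauchy-Schwarz inequality gives
$$|Z_n(\lambda_n)-Z_n(\lambda_0)|^2\leq|\lambda_n-\lambda_0|\int_K|\partial_\lambda Z_n|^2\,d\lambda,$$
and the right side tends to 0 in probability. So $Z_n(\lambda_n)\to N(0,\Sigma)$ in distribution by the central limit theorem. Almost surely, for all large $n$,
$$0=\sqrt n\,\nabla L_n(\lambda_n,\theta_n)=Z_n(\lambda_n)+J_n\sqrt n(\theta_n-\theta_0),$$
where $J_n=\int_0^1\nabla^2L_n(\lambda_n,\theta_0+u(\theta_n-\theta_0))\,du$. By (\ref{gen}) the integrand tends to $J$ along any sequence of values of $u$, and hence uniformly. Thus $J_n\to J$ a.s., and Slutsky's lemma completes the proof.
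\hfill$\Box$

\vspace{0.1in}
\noindent
It is a standard principle that a preliminary estimate has no first order effect when the estimating equation is unbiased for each of its values; see \cite{NM} and, for Stein estimators, \cite{NY}. Here the Cauchy-Schwarz bound makes the assumption $\lambda_n-\lambda_0=O_p(n^{-1/2})$ of \cite{KW} unnecessary.

\section{Discussion}

The apparent difficulty in Theorem~\ref{main} is that the Anderson-Darling weight is unbounded, so the tails of the transformed samples must be controlled for all powers at once. Standardization does this exactly: the bound (\ref{cheb}) holds for every sample, every $n$ and every power. What remains is weak convergence, and on the quantile scale this follows from the continuity of $g_\lambda(x)$.

Parts (ii) and (iii) of the theorem allow $F$ to have atoms, and so apply to rounded data. Independence entered its proof only through the strong law, so it also holds for stationary ergodic sequences. The Box-Cox family can likewise be replaced by any jointly continuous family of strictly monotone transforms, indexed by a compact metric space, for which $E\max_\lambda g_\lambda^2(X)<\infty$.

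\end{document}
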